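\documentclass{llncs}
\usepackage{amsmath,amssymb,bm}

\newcommand{\TheoCite}[2]{\par\vspace{.9em}\noindent\textbf{#1.\ }{\it #2}\par\vspace{.9em}}
\newcommand{\Pf}[1]{\par\medskip\noindent{\em Proof of #1.}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\x{{\bm x}}
\def\y{{\bm y}}
\def\p{{\bm p}}
\def\q{{\bm q}}
\def\va{{\bm a}}
\def\vb{{\bm b}}
\def\vv{{\bm v}}
\def\vw{{\bm w}}
\def\pe{\preccurlyeq}
\def\sle{\sqsubseteq}
\def\bef{\vartriangleleft}
\def\lo{\underline{f}}
\def\up{\overline{f}}

\begin{document}
\title{Extending Comparisons to Utility Functions and the Open Coloring Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chebotarev proved that, in a preordered set with a utility representation, a partially defined real function has a strictly increasing extension exactly when it is gap-safe increasing. We study how far such a criterion survives when the data are comparisons instead of numbers. Two obstacles are evident: a cycle through a strict improvement, and an uncountable ladder of successive strict improvements, as in the lexicographic order. The assertion that these are the only obstacles, for all countable sets of comparisons in preordered sets with a utility representation, is shown to be equivalent to Todor\v cevi\'c's Open Coloring Axiom. It is therefore independent of ZFC. From any failure of the axiom we construct a counterexample on a subset of $\R^3$ with the Pareto order, whereas subsets of $\R^2$ admit none. The corresponding assertion for arbitrary demand data with positive prices and any fixed number $k\ge6$ of goods is also equivalent to the axiom. The main step derives the axiom from its special case for open partial orders.

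\medskip\noindent{\bf Keywords:} Extension of a utility function; Ordinal data; Pareto order; Revealed preference; Open Coloring Axiom
\end{abstract}

\section{Introduction}
\label{s:intro}

Consider a decision maker whose utility is known to increase strictly with respect to a dominance relation on a set $X$ of alternatives, for instance, the Pareto order on a subset of~$\R^k$. If the utilities of some alternatives are reported, then a theorem of Chebotarev~\cite{Che22} decides whether the report extends to a utility function on~$X$. Provided that the dominance relation has a utility representation, it is enough to check a condition, called gap-safe increase, that involves two further alternatives at a time.

Often the report only says which of two alternatives is better, for certain pairs. The question then becomes whether gap-safe increasing numbers can be assigned to the compared alternatives. No test involving only countably many alternatives at a time can settle it, because countably many comparisons can force uncountably many strict improvements to follow one another. We call a family of successive improvements a {\em ladder}. The natural ordinal counterpart of Chebotarev's theorem would say that consistent comparisons are extendable whenever they create no uncountable ladder.

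We determine the exact strength of this statement. For countable sets of comparisons in preordered sets with a utility representation, it is equivalent to the Open Coloring Axiom, OCA (Theorem~\ref{T1}). Hence the usual axioms of set theory, ZFC, neither prove nor refute it, assuming that they are consistent. The lower bound comes from one fixed set of comparisons between rational points of~$\R^3$. Every failure of OCA yields a subset of $\R^3$ to which these comparisons do not extend, although all the chains they create there are countable. The dimension three is the least possible. The construction also shows that OCA, a statement about all open graphs, follows from its restriction to the comparability graphs of open partial orders.

We also treat demand data, where $X$ is the whole orthant $\R^k_+$ and the comparisons come from arbitrarily many linear budgets with positive prices. For each $k\ge6$, the ladder criterion for rationalization by a strictly increasing utility is again equivalent to OCA (Theorem~\ref{T2}).

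\section{The problem and standard definitions}
\label{s:def}

We work in ZFC. Countable sets may be finite, and $\N=\{1,2,\ldots\}$.

Let $\pe$ be a preorder on a nonempty set $X$, and let $\prec$ be its asymmetric part. A real function $f$ on a subset of $X$ is {\em weakly increasing\/} if $\x\pe\y$ implies $f(\x)\le f(\y)$. It is {\em strictly increasing\/} if, moreover, $\x\prec\y$ implies $f(\x)<f(\y)$. A strictly increasing function on all of $X$ is a {\em utility representation}. Subsets of $\R^k$ always carry the {\em Pareto order\/}: $\x\pe\y$ iff $x_i\le y_i$ for all~$i$.

For $P\subseteq X$ and $f_P\colon P\to\R$, put
\[
\lo(\x)=\sup\{f_P(\p)\mid \p\in P,\ \p\pe\x\},\qquad
\up(\x)=\inf\{f_P(\p)\mid \p\in P,\ \x\pe\p\},
\]
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The function $f_P$ is {\em gap-safe increasing\/} if it is weakly increasing, $\lo<+\infty$ and $\up>-\infty$ on $X$, and $\x\prec\y$ implies $\lo(\x)<\up(\y)$.

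\TheoCite{Chebotarev's extension theorem \cite[Theorem~1]{Che22}}{If $X$ has a utility representation, then $f_P$ extends to a strictly increasing function on $X$ if and only if $f_P$ is gap-safe increasing.}

\begin{definition}
{\rm A {\em comparison\/} is a pair $(\p,\q)\in X\times X$ labeled {\em weak\/} or {\em strict}. A set $D$ of comparisons is {\em extendable to $X$} if there is a strictly increasing $f\colon X\to\R$ such that $f(\p)\le f(\q)$ for every weak $(\p,\q)\in D$ and $f(\p)<f(\q)$ for every strict $(\p,\q)\in D$. Such an $f$ is an {\em extension\/} of~$D$.}
\end{definition}

Our problem is to recognize extendable sets of comparisons. If $X$ has a utility representation and $P$ is the set of alternatives occurring in $D$, this amounts to deciding whether some gap-safe increasing $f_P$ obeys~$D$.

A {\em graph\/} on a set $Y$ is a symmetric irreflexive relation, called adjacency. A subset of $Y$ is a {\em clique\/} if any two of its distinct points are adjacent, and is {\em independent\/} if no two are. It is {\em countably chromatic\/} if it is a union of countably many independent sets. A relation on a topological space $Y$ is {\em open\/} if it is an open subset of $Y\times Y$.

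\TheoCite{Open Coloring Axiom \cite{Tod89}}{Every open graph on a separable metrizable space is countably chromatic or has an uncountable clique.}

This axiom is consistent with ZFC if ZFC is consistent, and it contradicts the Continuum Hypothesis \cite[Section~8]{Tod89}.

\section{Ladder-safe sets of comparisons}
\label{s:ladder}

Given $D$, let $\sle$ be the least preorder on $X$ that contains $\pe$ and all pairs in~$D$. A {\em step\/} is a pair $\pi=(\pi^-,\pi^+)$ such that $\pi^-\prec\pi^+$ or $\pi$ is a strict comparison in~$D$. Thus, the extensions of $D$ are the functions that weakly increase with respect to $\sle$ and satisfy $f(\pi^-)<f(\pi^+)$ for every step~$\pi$. On the set $S$ of all steps, define the transitive relation
\[
\pi\bef\rho\quad\Longleftrightarrow\quad\pi^+\sle\rho^-.
\]

\begin{definition}
{\rm The set $D$ is {\em consistent\/} if $\pi\bef\pi$ holds for no step $\pi$, so that $\bef$ is a strict partial order. A {\em ladder\/} is a chain of this order. The set $D$ is {\em ladder-safe\/} if it is consistent and all ladders are countable.}
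\end{definition}

The following lemma restates the standard criterion of separation by countably many increasing sets (cf.~\cite{Her89,HBG}). All proofs are collected in Section~\ref{s:proofs}.

\begin{lemma}
\label{l:anti}
$D$ is extendable if and only if it is consistent and $S$ is a union of countably many antichains of~$\bef$. In particular, every extendable $D$ is ladder-safe.
\end{lemma}

The first example, based on Debreu's~\cite{Deb54}, shows that consistency is not enough.

\begin{example}
\label{ex:lex}
Let $X=\R^2$, and let $D$ consist of the strict comparisons of rational points according to the lexicographic order. This order extends the Pareto order, so $D$ is consistent. By Lemma~\ref{l:anti}, $D$ is extendable to every countable set containing the rational points. However, if $s<q<q'<s'$ with $q,q'$ rational, then $(s,1)\pe(q,1)\sle(q',0)\pe(s',0)$. Hence the steps $((s,0),(s,1))$, $s\in\R$, form an uncountable ladder.
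\end{example}

The second example, based on Sierpi\'nski's partial order~\cite{Sie33}, shows that ladder-safety is not enough if uncountable sets $D$ are admitted without restriction.

\begin{example}
\label{ex:sier}
Let $X$ consist of distinct points $\x_\alpha,\y_\alpha$ $(\alpha<\omega_1)$ on the line $x_1+x_2=0$, and let $r_\alpha$ $(\alpha<\omega_1)$ be distinct reals. Take the strict comparisons $(\x_\alpha,\y_\alpha)$, and the weak comparisons $(\y_\alpha,\x_\beta)$ for which $\alpha<\beta$ and $r_\alpha<r_\beta$. The steps are the pairs $(\x_\alpha,\y_\alpha)$. Ladders and antichains correspond to increasing and decreasing transfinite sequences of reals, respectively, so both are countable. Thus, $D$ is ladder-safe and not extendable.
\end{example}

\section{Extension of countable sets of comparisons}
\label{s:main}

We now state the main result.

\begin{theorem}
\label{T1}
There are a set $P^*$ of rational points of\/ $\R^3$ and a set $D^*$ of strict comparisons between them, consistent in\/ $\R^3$, for which the following statements are equivalent\/$:$
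\begin{itemize}
\item[$(i)$] the Open Coloring Axiom holds\/$;$
\item[$(ii)$] in every preordered set with a utility representation, every countable ladder-safe set of comparisons is extendable\/$;$
\item[$(iii)$] $D^*$ is extendable to every $X$ such that $P^*\subseteq X\subseteq\R^3$ and all $\sle$-chains in $X$ are countable\/$;$
\item[$(iv)$] every open strict partial order on a separable metrizable space has an uncountable chain or is a union of countably many antichains.
\end{itemize}
\end{theorem}

In particular, $(ii)$ is independent of ZFC and is false under the Continuum Hypothesis. Item $(iii)$ shows that the lower bound does not depend on the particular notion of a ladder: it persists if we forbid all uncountable chains.

\section{A class of counterexamples}
\label{s:constr}

It is convenient to work with a single graph. Let $\Omega=\{-1,0,1\}^\N$ with the product topology. Call $z,w\in\Omega$ adjacent, written $z\sim w$, if $z_nw_n=-1$ for some~$n$. This graph is open. We say that $Z\subseteq\Omega$ is {\em exceptional\/} if it is not countably chromatic and contains no uncountable clique.

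\begin{lemma}
\label{l:univ}
OCA holds if and only if\/ $\Omega$ has no exceptional subset.
\end{lemma}

An exceptional set cannot be used directly to define comparisons. Preferences are transitive, and the transitive closure of an orientation of the graph may create uncountable chains. We therefore attach to each vertex a record of the vertices that are to precede it.

A {\em state\/} is a pair $(A,O)$ of clopen subsets of $\Omega$ such that $O\ne\emptyset$ and every point of $A$ is adjacent to every point of~$O$. There are countably many states. A state $(A',O')$ {\em refines\/} $(A,O)$ if
\begin{equation}
\label{e:refine}
A\subseteq A'\subseteq A\cup O\quad\text{and}\quad O'\subseteq O.
\end{equation}
Under refinement, $A$ can only grow and $A\cup O$ can only shrink.

Let $T$ be the countable tree of all finite sequences of states that start with $(\emptyset,\Omega)$ and in which every later term refines the preceding one. Denote the last term of a node $t$ by $(A_t,O_t)$. Two nodes are {\em compatible\/} if one is an initial segment of the other. Put
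\begin{equation}
\label{e:order}
t<t'\quad\Longleftrightarrow\quad A_t\cup O_t\subseteq A_{t'}.
\end{equation}
Let $Q$ be the set of infinite branches of $T$, and let $[t]$ be the set of branches passing through~$t$. The sets $[t]$ generate a separable metrizable topology on~$Q$. For $\xi,\eta\in Q$, write $\xi<\eta$ if $\xi\in[t]$ and $\eta\in[t']$ for some $t<t'$. Finally, for $Z\subseteq\Omega$, let
\[
Q_Z=\{\xi\in Q\mid\text{some $z\in Z$ belongs to $O_t$ for all nodes $t$ of }\xi\}.
\]

\begin{proposition}
\label{p:order}
The relation $<$ is an open strict partial order on~$Q$. For every $Z\subseteq\Omega$\/$:$
\begin{itemize}
\item[$(a)$] if $Q_Z$ has an uncountable chain, then $Z$ has an uncountable clique\/$;$
\item[$(b)$] if $Q_Z$ is a union of countably many antichains, then $Z$ is countably chromatic.
\end{itemize}
\end{proposition}

To realize this order in $\R^3$, assign to each node a nondegenerate interval $I_t=[\alpha_t,\beta_t]\subseteq[0,1]$ with rational endpoints. Do this so that the intervals of the children of $t$ are pairwise disjoint and lie in the middle third of~$I_t$. For each branch $\xi$, let $s_\xi$ be the least point common to the intervals of its nodes. Then $\xi\mapsto s_\xi$ is injective, and
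\begin{equation}
\label{e:int}
s_\xi\in I_t\ \Leftrightarrow\ \xi\in[t];\qquad
I_t\cap I_{t'}\ne\emptyset\ \Leftrightarrow\ \text{$t$ and $t'$ are compatible}.
\end{equation}
Define
\begin{align*}
\va_t&=(\alpha_t,-\beta_t,-1), & \x_\xi&=(s_\xi,-s_\xi,0),\\
\vb_t&=(\beta_t,-\alpha_t,2),  & \y_\xi&=(s_\xi,-s_\xi,1).
\end{align*}
Let $P^*=\{\va_t,\vb_t\mid t\in T\}$, and let $D^*$ consist of the strict comparisons $(\vb_t,\va_{t'})$ with $t<t'$. Neither set depends on~$Z$. Put $X_Z=P^*\cup\{\x_\xi,\y_\xi\mid\xi\in Q_Z\}$.

\begin{proposition}
\label{p:R3}
$D^*$ is consistent in\/ $\R^3$. If $Z$ is exceptional, then all $\sle$-chains in $X_Z$ are countable and $D^*$ is not extendable to~$X_Z$.
\end{proposition}

Consequently, for an exceptional $Z$, no function on $P^*$ that obeys $D^*$ is gap-safe increasing in~$X_Z$.

\section{Extension without additional axioms}
\label{s:zfc}

The next proposition shows that the counterexamples cannot be made planar or Borel, and that their comparisons cannot be those of a complete numerical ranking.

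\begin{proposition}
\label{p:zfc}
Let $X$ have a utility representation, and let $D$ be ladder-safe. Then $D$ is extendable in each of the following cases\/$:$
\begin{itemize}
\item[$(a)$] $X\subseteq\R^2$ and $D$ contains only countably many strict comparisons\/$;$
\item[$(b)$] $X$ is a Borel subset of a Polish space, $\pe$ is Borel, and $D$ is countable\/$;$
\item[$(c)$] for some $P\subseteq X$ and $f_P\colon P\to\R$, the weak and the strict comparisons in $D$ are all the pairs $(\p,\q)\in P\times P$ with $f_P(\p)\le f_P(\q)$ and with $f_P(\p)<f_P(\q)$, respectively.
\end{itemize}
\end{proposition}

\section{Extension of demand data}
\label{s:demand}

Let $X=\R^k_+$. A {\em demand data set\/} is a set, of any cardinality, of observations $(\p,\x)$. Here $\p\in\R^k$ is a price vector with positive coordinates, and $\x\in X$ is the bundle chosen from the budget $B(\p,\x)=\{\y\in X\mid\p\cdot\y\le\p\cdot\x\}$. We identify the data with the set of weak comparisons $(\y,\x)$, where $(\p,\x)$ is an observation and $\y\in B(\p,\x)$. The extensions of this set are the {\em strictly increasing rationalizations\/} of the data.

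Budgets are closed downward in~$X$. Therefore, $\y\sle\y'$ holds iff either $\y\pe\y'$ or there are observations $(\p^1,\x^1),\ldots,(\p^m,\x^m)$ such that
\begin{equation}
\label{e:path}
\y\in B(\p^1,\x^1),\qquad \x^j\in B(\p^{j+1},\x^{j+1})\ \ (j<m),\qquad \x^m\pe\y'.
\end{equation}
Since prices are positive, consistency is precisely the generalized axiom of revealed preference (GARP): if each bundle in a cycle of observations lies in the budget of the next observation, then none of these budget inequalities is strict.

\begin{theorem}
\label{T2}
Let $(R_k)$ be the statement that every demand data set in\/ $\R^k_+$ that satisfies GARP and has no uncountable ladder has a strictly increasing rationalization. Then $(R_2)$ holds, OCA implies $(R_k)$ for all $k$, and for each $k\ge6$, $(R_k)$ is equivalent to OCA.
\end{theorem}

\section{Connections to related work}
\label{s:related}

The extension of numerical data without continuity requirements was studied in \cite{Che02} for $\R^k$ and in \cite{Che22} for general preordered sets. Proposition~\ref{p:zfc}$(c)$ is deduced from the latter result. Continuous extensions from compact sets, with applications to revealed preference, are treated in~\cite{EH21}.

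For complete preferences, the obstacles to a utility representation were classified by Beardon, Candeal, Herden, Indur\'ain, and Mehta~\cite{BCHIM}. For general partial orders, classical examples such as the one behind Example~\ref{ex:sier} show that inspecting chains does not suffice. Theorem~\ref{T1} concerns preorders that are generated by a representable one and countably many pairs.

Afriat's theorem \cite{Afr67} provides a strictly increasing rationalization of every finite demand data set satisfying GARP. For infinite data, the closest result is the following; another proof is given in~\cite{GKS}.

\TheoCite{Reny's rationalization theorem \cite{Ren15}}{A demand data set of any cardinality satisfies GARP if and only if it is rationalized by a quasiconcave, weakly increasing function whose value strictly increases when all coordinates strictly increase.}

Theorem~\ref{T2} asks instead for a strict increase in each coordinate separately. GARP alone does not give this (Remark~\ref{r:garp}). For $k\ge6$, ZFC does not decide whether GARP and the absence of uncountable ladders together do.

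OCA was formulated by Todor\v cevi\'c~\cite{Tod89}, following related axioms of Abraham, Rubin, and Shelah~\cite{ARS85}. Its restriction to analytic sets is a theorem, which we use for Proposition~\ref{p:zfc}$(b)$.

\TheoCite{Feng's theorem \cite{Fen93}}{Every open graph on an analytic subset of a Polish space is countably chromatic or has a clique homeomorphic to the Cantor set.}

Moore~\cite{Moo21} showed that OCA implies a formally stronger axiom, OCA$_\infty$. The implication $(iv)\Rightarrow(i)$ of Theorem~\ref{T1} derives OCA from a formally weaker one, and we have not found it in the literature. The failure of $(iv)$ under the Continuum Hypothesis is classical: take the graph of a Sierpi\'nski--Zygmund function~\cite{SZ23}, ordered by strict inequality in both coordinates. Proposition~\ref{p:order} obtains a failure of $(iv)$ from an arbitrary failure of OCA. Its diagonal argument is in the spirit of Kurepa's theorem on well-ordered subsets of the rationals~\cite{Kur56}. The polynomials in the proof of Theorem~\ref{T2} adapt the usual proof that the moment curve is neighborly~\cite{Gal63}.

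\section{Conclusion}
\label{s:concl}

With numerical data, extendability in a preordered set with a utility representation is decided by pairs of alternatives. With countably many comparisons, the ladder criterion is valid in all such sets exactly when OCA holds, and subsets of $\R^3$ already require the full axiom.

The following questions are left open. (1)~Is $(R_k)$ provable in ZFC for $k=3$, $4$, or~$5$? (2)~Under OCA, can the rationalization in $(R_k)$ always be chosen quasiconcave?

\section{Proofs}
\label{s:proofs}

\Pf{Lemma~\ref{l:anti}}
If $f$ is an extension, then $\pi\bef\rho$ implies $f(\pi^+)\le f(\rho^-)$. Hence $D$ is consistent, and the sets $\{\pi\mid f(\pi^-)<r<f(\pi^+)\}$ with rational $r$ are antichains covering~$S$.

Conversely, let $D$ be consistent, and let the antichains $E_1,E_2,\ldots$ cover~$S$. The indicator $\chi_n$ of the set $\{\x\mid\pi^+\sle\x\text{ for some }\pi\in E_n\}$ weakly increases with respect to~$\sle$. For $\rho\in E_n$ we have $\chi_n(\rho^+)=1$ and $\chi_n(\rho^-)=0$. Thus, $\sum_n2^{-n}\chi_n$ is an extension.

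The last assertion holds because a ladder meets each antichain at most once.
\qed

\Pf{Lemma~\ref{l:univ}}
OCA clearly excludes exceptional sets. Conversely, an open graph on a separable metrizable space $Y$ is a union of open rectangles $V_n\times W_n$, $n\in\N$, and $V_n\cap W_n=\emptyset$ by irreflexivity. Define $h\colon Y\to\Omega$ by letting $h(y)_n$ be $-1$ on $V_n$, $1$ on $W_n$, and $0$ elsewhere. Then $y$ and $y'$ are adjacent iff $h(y)\sim h(y')$. Preimages of independent sets are independent, and every clique in $h(Y)$ lifts to a clique in~$Y$. So if the graph violates OCA, then $h(Y)$ is exceptional.
\qed

\Pf{Proposition~\ref{p:order}}
The relation (\ref{e:order}) on nodes is transitive. It is irreflexive, since $O_t$ is nonempty and disjoint from~$A_t$. By (\ref{e:refine}), it is preserved when either node is extended. Passing to the longer of two compatible nodes, we obtain:
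\begin{gather}
\text{if $t_1<t_2$, $t_3<t_4$, and $t_2,t_3$ are compatible, then $t_1<t_4$};\label{e:trans}\\
\text{if $t<t'$, then $t$ and $t'$ are incompatible}.\label{e:irr}
\end{gather}
Hence $<$ is transitive and irreflexive on~$Q$. It is open, being a union of sets $[t]\times[t']$.

$(a)$ For each $\xi\in Q_Z$, choose $z^\xi\in Z$ that lies in $O_t$ for all nodes $t$ of~$\xi$. If $\xi<\eta$ is witnessed by $t<t'$, then $z^\xi\in O_t\subseteq A_{t'}$ and $z^\eta\in O_{t'}$. Thus, $z^\xi\sim z^\eta$ and, in particular, $z^\xi\ne z^\eta$. Every chain is therefore mapped injectively onto a clique.

$(b)$ Let $Q_Z=\bigcup_{n\in\N}E_n$, where each $E_n$ is an antichain. For $t\in T$ and $n\in\N$, put
\[
Z_{t,n}=\{z\in O_t\mid [t']\cap E_n\ne\emptyset\text{ for every child $t'$ of $t$ with }z\in O_{t'}\}.
\]
We claim that $Z_{t,n}$ is independent. Suppose that $z,w\in Z_{t,n}$ and $z_mw_m=-1$. Let
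\[
V=\{v\in O_t\mid v_m=z_m\},\qquad W=\{v\in O_t\mid v_m=w_m\}.
\]
Every point of $V$ is adjacent to every point of $W$, so $(A_t,V)$ and $(A_t\cup V,W)$ are states. Both refine $(A_t,O_t)$, and the corresponding children $t'$ and $t''$ of $t$ satisfy $t'<t''$. Since $z\in V$ and $w\in W$, there are $\xi\in[t']\cap E_n$ and $\eta\in[t'']\cap E_n$. Then $\xi<\eta$, which is impossible in an antichain. The claim is proved.

It remains to show that the countably many sets $Z_{t,n}$ cover~$Z$. Suppose that $z\in Z$ belongs to none of them, and let $t_0$ be the root. Given $t_{n-1}$ with $z\in O_{t_{n-1}}$, use $z\notin Z_{t_{n-1},n}$ to choose a child $t_n$ with $z\in O_{t_n}$ and $[t_n]\cap E_n=\emptyset$. The resulting branch belongs to $Q_Z$ and to no $E_n$, a contradiction.
\qed

\Pf{Proposition~\ref{p:R3}}
By (\ref{e:int}), $\va_{t'}\pe\vb_t$ holds iff $t$ and $t'$ are compatible. Likewise, for $\vv\in\{\x_\xi,\y_\xi\}$,
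\begin{equation}
\label{e:ab}
\vv\pe\vb_t\quad\Longleftrightarrow\quad\xi\in[t]\quad\Longleftrightarrow\quad\va_t\pe\vv.
\end{equation}
Consider a path made of Pareto inequalities and comparisons from~$D^*$. Suppose that it uses the comparisons $(\vb_{t_1},\va_{t'_1}),\ldots,(\vb_{t_m},\va_{t'_m})$ in this order, where $m\ge1$. Then $\va_{t'_j}\pe\vb_{t_{j+1}}$ for $j<m$, so $t'_j$ and $t_{j+1}$ are compatible. Repeated use of (\ref{e:trans}) gives
\begin{equation}
\label{e:short}
t_1<t'_m.
\end{equation}

If $D^*$ were inconsistent, there would be a closed path through a step. It would use a comparison, because the Pareto order is antisymmetric. For a closed path we also have $\va_{t'_m}\pe\vb_{t_1}$, which contradicts (\ref{e:short}) and~(\ref{e:irr}). Thus, $D^*$ is consistent in~$\R^3$.

Let $\xi,\eta\in Q_Z$ be distinct, $\vv\in\{\x_\xi,\y_\xi\}$, and $\vv'\in\{\x_\eta,\y_\eta\}$. These two points are Pareto incomparable, so (\ref{e:ab}) and (\ref{e:short}) give
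\begin{equation}
\label{e:copy}
\vv\sle\vv'\quad\Longleftrightarrow\quad\xi<\eta.
\end{equation}
Now let $Z$ be exceptional. Since $P^*$ is countable, (\ref{e:copy}) and Proposition~\ref{p:order}$(a)$ show that all $\sle$-chains in $X_Z$ are countable. By (\ref{e:copy}), the steps $(\x_\xi,\y_\xi)$, $\xi\in Q_Z$, ordered by $\bef$, form a copy of~$Q_Z$. By Proposition~\ref{p:order}$(b)$ and Lemma~\ref{l:anti}, $D^*$ is not extendable to~$X_Z$.
\qed

\medskip
The positive parts of both theorems rest on one more lemma. Let $D$ be consistent, and let $P=\{\q_1,\q_2,\ldots\}$ be a nonempty countable subset of~$X$, listed with repetitions if necessary. Write $\pi\bef_P\rho$ if $\pi^+\sle\q\sle\rho^-$ for some $\q\in P$. Define $h_P\colon S\to\Omega$ by
\[
h_P(\pi)_n=\begin{cases}-1,&\pi^+\sle\q_n,\\ \phantom{-}1,&\q_n\sle\pi^-,\\ \phantom{-}0&\text{otherwise}.\end{cases}
\]
The first two cases exclude each other by consistency.

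\begin{lemma}
\label{l:color}
If $D$ is ladder-safe and $h_P(S)$ is not exceptional, then there is $c\colon S\to\N$ such that $\pi\bef_P\rho$ implies $c(\pi)\ne c(\rho)$. If, in addition, $X$ has a utility representation and $P$ contains all alternatives occurring in $D$, then $D$ is extendable.
\end{lemma}

\Pf{Lemma~\ref{l:color}}
We have $h_P(\pi)\sim h_P(\rho)$ iff $\pi\bef_P\rho$ or $\rho\bef_P\pi$. An uncountable clique in $h_P(S)$ would thus lift to an uncountable ladder. Hence $h_P(S)$ is countably chromatic, and pulling back a coloring gives~$c$.

Let $u$ be a utility representation. For each step with $\pi^-\prec\pi^+$, choose a rational $r(\pi)$ strictly between $u(\pi^-)$ and $u(\pi^+)$. For such steps,
\begin{equation}
\label{e:r}
\pi^+\pe\rho^-\quad\Longrightarrow\quad r(\pi)<r(\rho).
\end{equation}
If $P$ contains all compared alternatives, then $\pi\bef\rho$ implies $\pi^+\pe\rho^-$ or $\pi\bef_P\rho$. So the level sets of $\pi\mapsto(r(\pi),c(\pi))$ are antichains. The remaining steps lie in the countable set $P\times P$, and Lemma~\ref{l:anti} applies.
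\qed

\Pf{Theorem~\ref{T1}}
Take $P^*$ and $D^*$ from Section~\ref{s:constr}. By Proposition~\ref{p:R3}, $D^*$ is consistent in $\R^3$, and hence in every subset containing~$P^*$.

$(i)\Rightarrow(ii)$ follows from Lemmas~\ref{l:univ} and~\ref{l:color}.

$(ii)\Rightarrow(iii)$. The sum of the coordinates is a utility representation. By consistency, the lower ends of the steps of a ladder are distinct, and they form a $\sle$-chain. Thus, $D^*$ is ladder-safe in any $X$ as in~$(iii)$.

$(iii)\Rightarrow(i)$ follows from Proposition~\ref{p:R3} and Lemma~\ref{l:univ}.

$(i)\Rightarrow(iv)$. Apply OCA to the comparability graph, which is open.

$(iv)\Rightarrow(i)$. If $Z$ were exceptional, then $Q_Z$ would violate $(iv)$ by Proposition~\ref{p:order}. Now apply Lemma~\ref{l:univ}.
\qed

\Pf{Proposition~\ref{p:zfc}}
$(a)$ Apart from the countably many strict comparisons, every step satisfies $\pi^-\prec\pi^+$ and $\pi^-_i<r<\pi^+_i$ for some $i\in\{1,2\}$ and some rational~$r$. By Lemma~\ref{l:anti} and symmetry, it suffices to cover by countably many antichains the set $S_r$ of such steps with $i=2$ and a fixed~$r$. For $\pi,\rho\in S_r$,
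\begin{equation}
\label{e:plane}
\pi^-_1\le\rho^-_1\quad\Longrightarrow\quad\pi^-\prec\rho^+.
\end{equation}
In this situation, consistency excludes $\rho\bef\pi$. In particular, the steps of $S_r$ with a given value of $\pi^-_1$ form an antichain.

For every rational $q$, consider the $\bef$-maximal elements of $\{\pi\in S_r\mid\pi^-_1<q\}$ and the $\bef$-minimal elements of $\{\pi\in S_r\mid\pi^-_1>q\}$. Remove these countably many antichains from $S_r$, and call the remainder~$S'$. Let $\pi,\rho\in S'$ with $\pi^-_1<\rho^-_1$, and choose a rational $q$ strictly between these numbers. There are $\sigma,\tau\in S_r$ with $\pi\bef\sigma$, $\tau\bef\rho$, and $\sigma^-_1<q<\tau^-_1$. By~(\ref{e:plane}),
\[
\pi^+\sle\sigma^-\prec\tau^+\sle\rho^-,
\]
so $\pi\bef\rho$. Selecting one step of $S'$ for each value of $\pi^-_1$ therefore gives a ladder. Hence there are only countably many such values, and $S'$ is a countable union of antichains.

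$(b)$ Let $P$ be a nonempty countable set containing all compared alternatives. For $\q\in P$, the set $\{\x\mid\x\sle\q\}$ is the union of the Borel sets $\{\x\mid\x\pe\p\}$ over all $\p\in P$ with $\p\sle\q$. Thus, it is Borel, and so is $\{\x\mid\q\sle\x\}$ for the same reason. It follows that $h_P$ is a Borel map on the Borel set $S$, and $h_P(S)$ is analytic. By Feng's theorem, it is not exceptional, and Lemma~\ref{l:color} applies.

$(c)$ Composing $f_P$ with $\arctan$, we may assume that it is bounded. Consistency implies that $f_P$ is strictly increasing, so $\lo(\x)\le\up(\y)$ whenever $\x\prec\y$. Call $r\in\R$ {\em critical\/} if $\lo(\x_r)=r=\up(\y_r)$ for some $\x_r\prec\y_r$. If $r<r'$ are critical, there are $\p,\q\in P$ with $\y_r\pe\p$, $\q\pe\x_{r'}$, and $f_P(\p)<(r+r')/2<f_P(\q)$. Hence $(\x_r,\y_r)\bef(\x_{r'},\y_{r'})$. By ladder-safety, the critical numbers form a countable set $\{r_n\}$. Put
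\[
\varphi(s)=s+\sum_n2^{-n}\operatorname{sgn}(s-r_n),\qquad g=\varphi\circ f_P.
\]
The function $g$ is bounded, strictly increasing, and obeys~$D$.

To check that $g$ is gap-safe increasing, let $\x\prec\y$, and let $L=\{\p\in P\mid\p\pe\x\}$ and $U=\{\q\in P\mid\y\pe\q\}$. By boundedness, we may assume that both sets are nonempty. If $\lo(\x)<\up(\y)$, then $\sup g(L)\le\varphi(\lo(\x))<\varphi(\up(\y))\le\inf g(U)$. Otherwise, $\lo(\x)=\up(\y)=r_n$ for some~$n$. Since $f_P$ is strictly increasing, it does not take the value $r_n$ on both $L$ and~$U$. Therefore, $\inf g(U)-\sup g(L)\ge2^{-n}$. Chebotarev's theorem now extends $g$ to~$X$.
\qed

\Pf{Theorem~\ref{T2}}
All the comparisons are weak, so $(R_2)$ follows from Proposition~\ref{p:zfc}$(a)$. For the same reason, every step satisfies $\pi^-\prec\pi^+$. Choose rationals $r(\pi)$ as in (\ref{e:r}), with the sum of the coordinates as~$u$.

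\smallskip
{\em OCA implies $(R_k)$.}
Let $P$ be the set of rational points of $\R^k_+$, and take $c$ from the first part of Lemma~\ref{l:color}. For a step $\pi$, let $\hat\pi$ be the step $(\pi^-,(\pi^-+\pi^+)/2)$. Suppose that $\pi\bef\rho$ and $r(\pi)=r(\rho)$. By (\ref{e:r}) and (\ref{e:path}), there is an observation $(\p,\x)$ with $\pi^+\in B(\p,\x)$ and $\x\sle\rho^-$. Prices are positive, so $\p\cdot\hat\pi^+<\p\cdot\x$. Hence there is $\q\in P\cap B(\p,\x)$ with $\hat\pi^+\pe\q$. Then $\hat\pi\bef_P\hat\rho$, and so $c(\hat\pi)\ne c(\hat\rho)$. Thus, the level sets of $\pi\mapsto(r(\pi),c(\hat\pi))$ are antichains, and Lemma~\ref{l:anti} applies.

\smallskip
For the converse, let $k\ge6$ and let $Z$ be exceptional. By Lemma~\ref{l:univ}, it suffices to construct data violating~$(R_k)$.

\smallskip
{\em The data.}
For $s\in[0,1]$, let $\gamma(s)\in\R^5_+$ have the coordinates $\binom4j s^j(1-s)^{4-j}$, $0\le j\le4$. They sum to $1$ and form a basis of the polynomials of degree at most four. The map $\gamma$ is injective. In this proof, for $\xi\in Q_Z$, we put
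\[
\x_\xi=(\gamma(s_\xi),0,\ldots,0)\in\R^k_+,\qquad\y_\xi=\x_\xi+{\bm e}_6,
\]
where ${\bm e}_6$ is the sixth unit vector. Enumerate all pairs of nodes $t<t'$ as $(t_n,t'_n)$, $n\in\N$. For $\eta\in Q_Z\cap[t'_n]$, define $\vw_{n,\eta}\in\R^5$ by the identity
\[
\vw_{n,\eta}\cdot\gamma(s)=(s-s_\eta)^2(s-\alpha_{t_n})(s-\beta_{t_n}).
\]
These monic polynomials have all their roots in $[0,1]$, so the coordinates of all $\vw_{n,\eta}$ are bounded in absolute value by one constant~$C>0$. Let $d_n$ be the distance between $I_{t_n}$ and $I_{t'_n}$. It is positive by (\ref{e:int}) and~(\ref{e:irr}). Set
\[
\varepsilon_n=2^{-n}/C,\qquad\delta_n=\varepsilon_nd_n^2(\beta_{t_n}-\alpha_{t_n})^2/9,\qquad
\p_{n,\eta}=({\bm 1}+\varepsilon_n\vw_{n,\eta},\delta_n,\ldots,\delta_n),
\]
where ${\bm 1}=(1,1,1,1,1)$. All prices are positive, and the first five are at least $1-2^{-n}$. The data consist of the observations $(\p_{n,\eta},\x_\eta)$ with $n\in\N$ and $\eta\in Q_Z\cap[t'_n]$. Denote their budgets by $B_{n,\eta}$.

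For $\zeta\in Q_Z$ we have $\p_{n,\eta}\cdot\x_\zeta=1+\varepsilon_n\vw_{n,\eta}\cdot\gamma(s_\zeta)$. If $\zeta\in[t_n]$, then $s_\zeta$ lies in the middle third of $I_{t_n}$, and otherwise it lies outside~$I_{t_n}$. Consequently,
\begin{equation}
\label{e:cost}
\p_{n,\eta}\cdot\x_\zeta\ \begin{cases}\le1-\delta_n,&\zeta\in[t_n],\\ =1,&\zeta=\eta,\\ >1&\text{otherwise}.\end{cases}
\end{equation}

{\em GARP holds.}
By (\ref{e:cost}), $\x_\zeta\in B_{n,\eta}$ implies $\zeta\le\eta$. In a cycle of observations, all bundles therefore coincide, and no budget inequality is strict.

\smallskip
{\em There is no strictly increasing rationalization.}
If $\xi<\eta$ in $Q_Z$, then $\xi\in[t_n]$ and $\eta\in[t'_n]$ for some~$n$. By (\ref{e:cost}), $\y_\xi\in B_{n,\eta}$, so $(\x_\xi,\y_\xi)\bef(\x_\eta,\y_\eta)$. A cover of $S$ by countably many antichains would thus give such a cover of $Q_Z$, contrary to Proposition~\ref{p:order}$(b)$. Now apply Lemma~\ref{l:anti}.

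\smallskip
{\em All ladders are countable.}
Suppose that $\Lambda$ is an uncountable ladder. Passing to an uncountable subset, we may assume that $r$ is constant on~$\Lambda$. For $\pi\in\Lambda$, put
\[
L(\pi)=\{\zeta\in Q_Z\mid\x_\zeta\pe\pi^-\},\qquad
N(\pi)=\{n\mid\pi^+\in B_{n,\eta}\text{ for some }\eta\}.
\]
If $\zeta\in L(\pi)$ and $\pi^+\in B_{n,\eta}$, then $\p_{n,\eta}\cdot\x_\zeta<\p_{n,\eta}\cdot\pi^+\le1$. Hence, by~(\ref{e:cost}),
\begin{equation}
\label{e:LN}
n\in N(\pi)\quad\Longrightarrow\quad L(\pi)\subseteq[t_n].
\end{equation}

Let $\pi\bef\rho$ in~$\Lambda$. By (\ref{e:r}), the relation $\pi^+\sle\rho^-$ is witnessed by a sequence of observations as in~(\ref{e:path}). Taking its first and last observations, we obtain $n\in N(\pi)$, $\eta\in[t'_n]$, and $\eta'\in L(\rho)$ with $\eta\le\eta'$. By (\ref{e:LN}), every element of $L(\pi)$ is below~$\eta$, so
\begin{equation}
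\label{e:below}
\text{some $\eta'\in L(\rho)$ satisfies $\zeta<\eta'$ for all $\zeta\in L(\pi)$}.
\end{equation}
Moreover, $n\notin N(\rho)$, since otherwise (\ref{e:LN}) would give $\eta'\in[t_n]$ and $\eta'<\eta\le\eta'$. Thus, $\pi\mapsto N(\pi)$ is injective on $\Lambda$, and $N(\pi)$ is infinite for all but countably many $\pi\in\Lambda$.

For $n\in N(\pi)$, the first five coordinates of $\pi^+$ have sum at most $(1-2^{-n})^{-1}$. If $N(\pi)$ is infinite, this sum is at most~$1$. In that case, $\x_\zeta\pe\pi^+$ forces these five coordinates to equal $\gamma(s_\zeta)$, so $L(\pi)$ has at most one element. By (\ref{e:below}), $L(\pi)$ is nonempty unless $\pi$ is the least element of~$\Lambda$. Hence $L(\pi)=\{\zeta_\pi\}$ for uncountably many $\pi\in\Lambda$, and for these steps (\ref{e:below}) says that $\pi\bef\rho$ implies $\zeta_\pi<\zeta_\rho$. This is an uncountable chain in $Q_Z$, contrary to Proposition~\ref{p:order}$(a)$.
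\qed

\begin{remark}
\label{r:garp}
The exceptional set $Z$ was needed in full only in the last part of this proof. The earlier parts use only that $Z$ is not countably chromatic. This is true of $Z=\Omega$ by the Baire category theorem: the closure of an independent set is independent, and every nonempty open set contains adjacent points. So for $k\ge6$, ZFC provides demand data that satisfy GARP and have no strictly increasing rationalization.
\end{remark}

\end{document}
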